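# Misspecified Phase Retrieval under Discrete Designs: An Arithmetic Limit on Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

With Gaussian covariates, sparse phase retrieval with an unknown link function can be solved at the same rate as with the correct one. We show that this fails for discrete covariates and determine the loss. For random signs and links of smoothness $\alpha$, the minimax error over signals with least common denominator at least $D$ is the usual parametric term plus $D^{-\alpha}$. The extra term does not decrease with the sample size, and for smooth even links it disappears once the link is known. For $\alpha\ge1$ and signals with entries at most $\mu$ in magnitude, it is of order $\mu^\alpha$ under every design with equally spaced levels. The best design with $m$ levels reduces it to $\mu^{\alpha(m-1)}$, up to logarithmic factors. A corrected thresholded gradient method attains these bounds in polynomial time, at the sample size used in the Gaussian theory.

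## 1 Introduction

We study the estimation of an $s$-sparse unit vector $\beta^*\in\mathbb R^p$ from $n$ independent copies of $(Y,X)$, where
$$Y=h(X^\top\beta^*,\epsilon),\qquad \rho=\mathrm{Cov}\big[Y,(X^\top\beta^*)^2\big]\ne0. \tag{1.1}$$
The link $h$ is unknown, and the noise $\epsilon$ is independent of $X$. The correctly specified phase retrieval model is
$$Y=(X^\top\beta^*)^2+\epsilon,\qquad \epsilon\sim N(0,1). \tag{1.2}$$

For $X\sim N(0,I_p)$, Yang et al. (2017) proved that the minimizers of the variance loss $\mathrm{Var}[Y-(X^\top\beta)^2]$ are parallel to $\beta^*$ whenever $\rho>0$. Their thresholded Wirtinger flow (TWF) reaches error of order $\sqrt{s\log p/n}$ once $n$ is of order $s^2\log p$. Both quantities agree with those of Cai et al. (2016) for (1.2), so misspecification has no cost in rate. Gaussianity is presented there as a simplifying assumption. Since physical masks often have only a few levels, we ask how much of the conclusion survives when the entries of $X$ are discrete.

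An example shows the obstacle. Let $X$ consist of random signs, and let $\beta^*=(4,\dots,4,1,0,\dots,0)/Q$, where $Q\asymp\sqrt s$ normalizes the vector. Then $Z=X^\top\beta^*$ satisfies $\sin(\pi QZ/2)=X_s$, and hence
$$\big[Z+\tau\sin(\pi QZ/2)\big]^2=\big[X^\top(\beta^*+\tau e_s)\big]^2. \tag{1.3}$$
A small ripple in the link thus produces the same data as a change of the signal. We call this *aliasing*. A link with $\alpha$ bounded derivatives has room for a ripple of height $\tau\asymp Q^{-\alpha}$.

Our main result is that aliasing accounts for the whole loss in the minimax rate. For random signs, the minimax error over signals with no large entry and with least common denominator at least $D$ is of order
$$\sqrt{s\log(ep/s)/n}+D^{-\alpha}. \tag{1.4}$$

**Major Contributions.**

- We prove (1.4) up to constants, for every $\alpha>0$ and every $D$ between a constant and $e^{cs}$. For $\alpha>1$, knowledge of an even link removes the second term.
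- For $\alpha\ge1$ and $\|\beta^*\|_\infty\le\mu$, we show that the second term is $\mu^\alpha$ under every lattice design. Up to logarithms, no design with $m$ levels does better than $\mu^{\alpha(m-1)}$, and an explicit design with algebraic levels attains this value.
- We give a polynomial-time algorithm that attains these rates from order $s^2\log(ep/s)$ samples, without knowing the least common denominator.

**Related Work.** Model (1.1) is due to Neykov et al. (2016). Estimation at the parametric rate without knowledge of the link is known for elliptical designs (Li and Duan, 1989; Eftekhari et al., 2021) and for designs with a known smooth density (Yang, Balasubramanian and Liu, 2017). Neither class contains discrete designs.

The closest quantitative results are those of Ai et al. (2014) and Goldstein and Wei (2019). They bound the bias of linear estimators under non-Gaussian designs by a power of $\|\beta^*\|_\infty$ or by a Stein discrepancy. They require $Y$ to be correlated with $X^\top\beta^*$. Ai et al. also observe that very sparse signals can be indistinguishable under random signs. For known links and non-Gaussian designs, see Krahmer and Liu (2018), Bruna et al. (2023), and the recent preprint arXiv:2612.11027.

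It is classical that a single index model with only discrete covariates need not be point identified (Bierens and Hartog, 1988; Horowitz, 2009). We are not aware of earlier matching bounds on the resulting error in terms of the smoothness of the link, the signal, and the levels of the design.

Several of our tools are borrowed. The least common denominator comes from random matrix theory (Rudelson and Vershynin, 2009; Livshyts et al., 2021). The role of arithmetic in normal approximation is studied by Klartag and Sodin (2012), and an exponent governed by the number of atoms appears in Dolgopyat and Fernando (2023). Centering $X$ at its conditional mean given the index is standard in semiparametric theory (Ma and Zhu, 2012). Our thresholding steps follow Blumensath and Davies (2009) and Deshpande and Montanari (2016).

**Notation.** The entries of $X$ are independent with a known, compactly supported law $\nu$ of mean zero and variance one. In particular, $\mathbb E|X^\top v|^j\le C_j\|v\|^j$ for all $j$, where $\|\cdot\|$ is the Euclidean or operator norm. We call $\nu$ a *lattice* law if its support lies in an arithmetic progression. We write
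$$\mathrm{dist}(u,v)=\min\{\|u-v\|,\|u+v\|\},\qquad d=s\log(ep/s),\qquad \varepsilon_n=\min\{1,\sqrt{d/n}\}.$$
The operator $\mathcal H_k$ keeps the $k$ entries of largest magnitude, and $\|v\|_{(k)}=\|\mathcal H_k(v)\|$.

For $\ell=\lceil\alpha\rceil-1$, the norm $\|f\|_{C^\alpha}$ is the maximum of the sup norms of $f,\dots,f^{(\ell)}$ and the $(\alpha-\ell)$-Hölder constant of $f^{(\ell)}$. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on $\nu$ and the parameters $(\alpha,\Psi,\rho_0)$ of Assumption 3.1.

**Definition 1.1** (Least common denominator)**.** *Let $\chi$ be the characteristic function of $\nu$, and set*
$$\delta(t)=\big(1-|\chi(t)|^2\big)^{1/2},\qquad N(v)=\Big[\sum_j\delta(v_j)^2\Big]^{1/2},\qquad A=16\alpha+6.$$
*For a unit vector $\beta$, $\mathrm{LCD}(\beta)$ is the largest $D\ge1$ such that*
$$N(\omega\beta)^2\ge\min\{\omega^2/4,\ A\log D\}\quad\text{for all }|\omega|\le D. \tag{1.5}$$

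If (1.5) holds for $D$, it holds for all smaller values. Since $\delta(t)$ is the standard deviation of $e^{itX_1}$, both $\delta$ and $N$ are 1-Lipschitz. For random signs $\delta(t)=|\sin t|$, so (1.5) keeps $\omega\beta/\pi$ away from the nonzero integer vectors.

## 2 Misspecified Phase Retrieval with Discrete Covariates

### 2.1 Motivation

The variance loss is biased under random signs, even for a polynomial link without noise.

**Proposition 2.1.** *Let $X$ consist of random signs, and let $Y=(X^\top\beta^*)^4$. If the nonzero entries of $\beta^*$ have at least three distinct magnitudes, then no nonzero multiple of $\beta^*$ is a stationary point of the variance loss.*

*Proof.* For $j\ne k$, expansion gives $W_{jk}=\mathbb E[YX_jX_k]=\beta_j^*\beta_k^*(12-8\beta_j^{*2}-8\beta_k^{*2})$. The loss equals
$$\mathrm{Var}(Y)-2\sum_{j\ne k}W_{jk}\beta_j\beta_k+2\sum_{j\ne k}\beta_j^2\beta_k^2.$$
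Stationarity at $\lambda\beta^*\ne0$ requires every nonzero $x=\beta_j^{*2}$ to satisfy
$$(12-8x)(1-x)-8(\|\beta^*\|_4^4-x^2)=2\lambda^2(1-x).$$
This quadratic equation has leading coefficient 16, so it has at most two roots. □

We correct this bias in §2.2. Aliasing, which we now state in general form, affects every estimator.

**Proposition 2.2.** *Let $\beta$ be a unit vector with $\|\beta\|_\infty\le1/4$ and $\beta_j\ge0$. Suppose that $B\ge1$ and a smooth function $\psi$ satisfy*
$$\|\psi^{(i)}\|_\infty\le CB^i\ \ (0\le i\le\lceil\alpha\rceil),\qquad \mathbb P\big[\psi(X^\top\beta)\ne X_j\big]\le 1/(4n). \tag{2.1}$$
*For $0<\kappa\le1/5$, put*
$$\tau=\kappa B^{-\alpha},\quad \lambda=\|\beta+\tau e_j\|,\quad \beta'=(\beta+\tau e_j)/\lambda,\quad \varphi(u)=[u+\tau\psi(u)]^2/\lambda^2.$$
*Then $\mathrm{dist}(\beta,\beta')\ge\tau/2$, and $\|\varphi-u^2\|_{C^\alpha[-t,t]}\le C\kappa t^2$ for all $t\ge1$. The laws of $n$ observations from $Y=\varphi(X^\top\beta)+\epsilon$ and from $Y=(X^\top\beta')^2+\epsilon$ are within $1/4$ in total variation. They coincide if the probability in (2.1) is zero.*

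*Proof.* We have $1\le\lambda\le1+\tau$. The component of $\beta'$ orthogonal to $\beta$ has norm $\tau(1-\beta_j^2)^{1/2}/\lambda\ge\tau/2$. With $\ell=\lceil\alpha\rceil-1$,
$$|\psi^{(\ell)}(u)-\psi^{(\ell)}(u')|\le CB^\ell\min\{1,B|u-u'|\}\le CB^\alpha|u-u'|^{\alpha-\ell}.$$
Hence $\|\tau\psi\|_{C^\alpha}\le C\kappa$, and expanding the square gives the bound on $\varphi-u^2$. Finally, couple the two models through the same $(X,\epsilon)$. Their responses agree whenever $\psi(X^\top\beta)=X_j$, and a union bound over the sample finishes the proof. □

### 2.2 A Corrected Thresholded Flow

For Gaussian $X$ and unit $\beta$, the tangential gradient of the variance loss is a multiple of $\mathbb E[YU(X-U\beta)]$, where $U=X^\top\beta$. It vanishes at $\beta^*$ because $U\beta=\mathbb E[X\mid U]$. For discrete $X$, the exact conditional mean is not a useful substitute: for generic $\beta$, the value of $U$ determines every coordinate in the support. We use a low-frequency version instead.

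Let $\beta^{(0)}$ be the initial unit vector from §2.3. Choose a symmetric finite union of intervals $\mathcal F\subseteq[-\log n,\log n]$ such that
$$\Big\{|\omega|\le\log n:\ N(\omega\beta^{(0)})\ge\tfrac7{16}|\omega|\Big\}\subseteq\mathcal F\subseteq\Big\{\omega:\ N(\omega\beta^{(0)})\ge\tfrac5{16}|\omega|\Big\}. \tag{2.2}$$
A grid of constant mesh produces such a set, because $\delta(t)^2/t^2$ has a bounded derivative. Define the real functions
$$g_\beta(u)=\frac1{2\pi}\int_{\mathcal F}\mathbb E\big[e^{i\omega(X^\top\beta-u)}\big]d\omega,\qquad q_\beta(u)=\frac1{2\pi}\int_{\mathcal F}\mathbb E\big[Xe^{i\omega(X^\top\beta-u)}\big]d\omega,$$
and let $\bar x_\beta=q_\beta/g_\beta$.

Fix a smooth even function $\zeta:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For a large constant $R$, set $w(u)=u\zeta(u/R)$ and
$$S(\beta)=\mathbb E\Big[Y\,w(X^\top\beta)\big\{X-\bar x_\beta(X^\top\beta)\big\}\Big]. \tag{2.3}$$

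The first half of the sample is reserved for initialization. Let $T$ be the largest integer with $2^{-T-1}n\ge C_1d$, for a large constant $C_1$. From the second half, take disjoint batches of sizes $n_k=\lfloor2^{k-T-2}n\rfloor$, $1\le k\le T$. Let $S_k$ be the empirical version of (2.3) on batch $k$. With $\widehat\rho$ from §2.3, iterate
$$b^{(k)}=\beta^{(k-1)}+S_k(\beta^{(k-1)})/\widehat\rho,\qquad \beta^{(k)}=\mathcal H_s(b^{(k)})/\|\mathcal H_s(b^{(k)})\|. \tag{2.4}$$
The output is $\beta^{(T)}$, or the current iterate if a denominator vanishes.

The integrals above are one-dimensional and their integrands factor over coordinates, so each step takes polynomial time. Numerical errors of size $1/n$ in $S_k$ do not affect our bounds.

### 2.3 Initialization

Diagonal screening is unavailable for random signs, since $X_j^2=1$. We therefore use all entries of $W=\mathbb E[Y(XX^\top-I_p)]$.

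The *spectral initialization* forms the empirical version $\widehat W$, keeps its $s^2$ entries of largest magnitude, and symmetrizes. It returns the eigenvalue $\widehat\rho$ of largest magnitude and a corresponding unit eigenvector $\beta^{(0)}$.

For the minimax bounds at smaller $n$, we also use an *exhaustive initialization*. It estimates $v^\top Wv$ by a median of means for each $v$ in a fine net of the $s$-sparse unit vectors. It returns the point $\beta^{(0)}$ whose estimate $\widehat\rho$ is largest in magnitude.

## 3 Statistical Limits and Computational Guarantees

**Assumption 3.1.** *In (1.1), $\mathbb EY^4\le\Psi^4$ and $|\rho|\ge\rho_0$. The function $\varphi(u)=\mathbb E\,h(u,\epsilon)$ satisfies $\|\varphi\|_{C^\alpha[-t,t]}\le\Psi e^t$ for all $t\ge1$.*

We fix $\alpha>0$ and $0<\rho_0\le1$, and take $\Psi$ large enough that (1.2) satisfies both upper bounds with $\Psi/2$. The three links in the experiments of Yang et al. (2017) meet the smoothness condition with $\alpha=1$. The models in our lower bounds also satisfy their stronger assumption that $Y$ is sub-exponential.

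For a set $\mathcal B$ of signals, the minimax error $\mathcal R_n(\mathcal B)$ is the infimum of all $t$ for which some estimator satisfies
$$\mathbb P\big[\mathrm{dist}(\widehat\beta,\beta^*)>t\big]\le1/4$$
in every model obeying Assumption 3.1 with $\beta^*\in\mathcal B$.

Let $\mathcal B(\mu)$ be the set of $s$-sparse unit vectors with $\|\beta\|_\infty\le\mu$. Some bound on the entries is necessary, since random signs cannot distinguish $e_1$ from $e_2$ even in (1.2). Throughout, $\mu_0$ is a sufficiently small constant.

**Theorem 3.1.** *Let $X$ consist of random signs. There are constants $D_0$ and $c$ such that, for all $n$, all $s\le p$ and all $D_0\le D\le e^{cs}$,*
$$\mathcal R_n\big(\{\beta\in\mathcal B(\mu_0):\mathrm{LCD}(\beta)\ge D\}\big)\asymp\varepsilon_n+D^{-\alpha}.$$

The second term comes from two models with exactly the same distribution. One is the correctly specified model (1.2). The other has an even link, which is increasing on $[0,\infty)$ when $\alpha\ge1$.

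The next theorem compares designs when only the size of the signal's entries is restricted.

**Theorem 3.2.** *Let $\alpha\ge1$ and $2/\sqrt s\le\mu\le\mu_0$.*

*(a) If $\nu$ is a lattice law, then $\mathcal R_n(\mathcal B(\mu))\asymp\varepsilon_n+\mu^\alpha$.*

*(b) If $\nu$ is supported on $m$ points, then*
$$\mathcal R_n(\mathcal B(\mu))\ge c\,\varepsilon_n+c\,\mu^{\alpha(m-1)}[\log(en)]^{-\alpha(m-2)/2}.$$

*(c) If $m\ge3$ and the support of $\nu$ is an affine image of $\{0,1,\theta,\dots,\theta^{m-2}\}$ with $\theta=2^{1/(m-1)}$, then*
$$\mathcal R_n(\mathcal B(\mu))\le C\varepsilon_n+C\mu^{\alpha(m-1)}[\log(1/\mu)]^{\alpha(m-2)/2}.$$

Take $\mu\asymp s^{-1/2}$. Under a lattice design, the Gaussian rate is then attainable exactly when $n=O(s^{1+\alpha}\log(ep/s))$. For Lipschitz links, the error stops improving at $n\asymp s^2\log(ep/s)$, which is essentially where the guarantee for TWF begins. Adding equally spaced levels does not change this exponent. The three levels $0,1,\sqrt2$, once standardized, move the threshold to $s^3$ up to logarithms.

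Theorems 3.1 and 3.2 are proved in §A.1 and §A.2. Their upper bounds come from the algorithm of §2, whose analysis starts with the initialization.

**Lemma 3.1.** *Suppose Assumption 3.1 holds. For every $r>0$, there are $\mu_r,C_r>0$ with the following property. If $\beta^*\in\mathcal B(\mu_r)$, then with probability at least $0.95$,*
$$\mathrm{dist}(\beta^{(0)},\beta^*)\le r,\qquad|\widehat\rho-\rho|\le\rho_0/100.$$
*This holds for the spectral initialization when $n\ge C_rsd$, and for the exhaustive initialization when $n\ge C_rd$.*

**Theorem 3.3.** *Suppose Assumption 3.1 holds and $\beta^*\in\mathcal B(\mu_0)$. Let $n\ge Csd$ with the spectral initialization, or $n\ge Cd$ with the exhaustive one. For suitable constants $R$ and $C_1$, with probability at least $0.9$,*
$$\mathrm{dist}(\beta^{(T)},\beta^*)\le C\sqrt{d/n}+C\,\mathrm{LCD}(\beta^*)^{-\alpha}.$$

If the nonzero part of $\beta^*$ is drawn uniformly from the sphere, then $\mathrm{LCD}(\beta^*)\ge e^{cs}$ with high probability (Lemma B.3). For such signals the corrected flow keeps the Gaussian rate up to exponentially large sample sizes, although the variance loss is biased.

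*Proof Sketch of Theorem 3.3.* By (1.5), the characteristic function of $X^\top\beta^*$ is negligible between frequencies of order $\sqrt{\log D}$ and $D$. The function $\bar x_{\beta^*}$ cancels the contribution of lower frequencies, and smoothness of the link bounds that of higher frequencies by $D^{-\alpha}$. This gives the following expansion.

**Proposition 3.1.** *Under Assumption 3.1, there are constants $R$, $n_0$ and $r\le1/32$ with the following property. Suppose $n\ge n_0$, $\|\beta^*\|_\infty\le r$ and $\|\beta^{(0)}-\beta^*\|\le r$. Then every unit $\beta$ with $\|\beta-\beta^*\|\le r$ satisfies $\sup_u\|w(u)\bar x_\beta(u)\|\le C$ and*
$$\|S(\beta)+\rho(\beta-\beta^*)\|\le\frac{\rho_0}{50}\|\beta-\beta^*\|+C\,\mathrm{LCD}(\beta^*)^{-\alpha}+\frac Cn. \tag{3.1}$$

Hence (2.4) contracts up to the bias and the sampling error. The complete argument is in §A.3–§A.5. □

Finally, for smooth even links, the extra term is caused entirely by not knowing the link.

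**Proposition 3.2.** *Suppose in addition that $\alpha>1$ and that $\varphi$ is even and known. Replace the random vector in (2.3) by $[Y-\varphi(U)]w(U)(X-U\beta)$, where $U=X^\top\beta$. Then Theorem 3.3 holds without the term $\mathrm{LCD}(\beta^*)^{-\alpha}$.*

## 4 Concluding Remarks

The Gaussian guarantee for misspecified phase retrieval extends to discrete designs only down to an error level set by arithmetic. We have determined this level up to constants for lattice designs, and up to logarithms for the best design with a given number of levels.

The logarithmic gap in Theorem 3.2(b)–(c) remains open. Theorem 3.1 is sharp over classes of signals, and we do not claim that $\mathrm{LCD}(\beta^*)^{-\alpha}$ is the exact error at each individual signal.

## A Proofs of Main Results

Both minimax theorems use the following two lower bounds.

**The aliasing term.** If $v$ is a unit vector with $\|v\|_\infty\le1/2$, then
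$$\mathrm{Var}[(X^\top v)^2]=2+(\mathbb EX_1^4-3)\|v\|_4^4\ge3/2.$$
Thus, for standard Gaussian noise and a small constant $\kappa$, both models in Proposition 2.2 satisfy Assumption 3.1. An estimator with error below $\tau/4$ with probability $3/4$ in both would force their total variation distance to be at least $1/2$. Therefore
$$\beta,\beta'\in\mathcal B\quad\Longrightarrow\quad\mathcal R_n(\mathcal B)\ge cB^{-\alpha}. \tag{A.1}$$

**The parametric term.** We use the sparse Varshamov–Gilbert bound (Rigollet and Hütter, 2023, Chapter 4). For $1\le k'\le p'/8$, there are at least $\exp[ck'\log(ep'/k')]$ vectors in $\{0,1\}^{p'}$ with $k'$ ones and pairwise Hamming distances at least $k'/2$.

In both theorems $s$ exceeds a large constant. Take $k'=\lfloor s/16\rfloor$ and $p'=p-\lfloor s/2\rfloor$. After normalization, we obtain $e^{cd}$ unit vectors $v$, supported on the last $p'$ coordinates and at mutual distances at least $1/\sqrt2$.

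Given a unit vector $\beta_0$ on the first $\lfloor s/2\rfloor$ coordinates, set
$$\beta_v=\sqrt{1-t^2}\,\beta_0+tv,\qquad t=c\,\varepsilon_n\le1/6. \tag{A.2}$$
Then $\|tv\|_\infty\le1/\sqrt s$, and distinct $\beta_v$ are separated by $t/\sqrt2$ in $\mathrm{dist}$. Under (1.2), their pairwise Kullback–Leibler divergences are at most $Cnt^2$. If $c$ is small and all $\beta_v$ lie in $\mathcal B$, Fano's inequality gives $\mathcal R_n(\mathcal B)\ge c\,\varepsilon_n$.

### A.1 Proof of Theorem 3.1

The upper bound follows from Theorem 3.3 when $n\ge Cd$, and is trivial otherwise.

For the lower bound, let $c_1$ be the constant of Lemma B.4, and put
$$k=\lceil c_1^{-1}A\log D\rceil,\qquad H=\lceil D/\sqrt k\rceil.$$
For large $D_0$ and small $c$, we have $2\le H\le D$, $2/\sqrt k\le\mu_0$ and $k\le s/2$. Take $a\in\{H+1,\dots,2H\}^k$ from that lemma and let $L=\|a\|$. Then
$$D\le H\sqrt k\le L\le2H\sqrt k\le4D.$$

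**Step 1.** We show that every unit vector $\beta$ whose first $k$ entries equal $\sigma a/L$, with $0.8\le\sigma\le1$, has $\mathrm{LCD}(\beta)\ge D$. These entries are at most $2/\sqrt k$.

If $|\omega|\le\pi\sqrt k/4$, then $|\omega\beta_j|\le\pi/2$ for $j\le k$. Hence $N(\omega\beta)\ge(2/\pi)\sigma|\omega|\ge|\omega|/2$.

If $\pi\sqrt k/4\le|\omega|\le D$, then $\sigma|\omega|/L\in[1/(4H),1]$. Lemma B.4 gives $N(\omega\beta)^2\ge c_1k\ge A\log D$.

**Step 2.** With $\beta_0=(a/L,0,\dots,0)$, Step 1 places all the vectors (A.2) in the class. This gives the parametric term.

Next let
$$Q=\sqrt{16L^2+1},\qquad\beta=(4a,1,0,\dots,0)/Q,\qquad\psi(u)=\sin(\pi Qu/2).$$
Since $QX^\top\beta\equiv X_{k+1}\pmod4$, we have $\psi(X^\top\beta)=X_{k+1}$ identically. Apply Proposition 2.2 with $j=k+1$ and $B=\pi Q/2\asymp D$.

Both $\beta$ and $\beta'$ have the form in Step 1, because $4L/(Q\lambda)\ge0.97/1.2>0.8$. Their remaining nonzero entry is at most $1/Q+\tau\le\mu_0$ when $D_0$ is large. Now (A.1) gives the term $D^{-\alpha}$.

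The link $\varphi$ is even because $\psi$ is odd. When $\alpha\ge1$, we have $\tau B<1$, so it is also increasing on $[0,\infty)$. □

### A.2 Proof of Theorem 3.2

The upper bounds follow from Theorem 3.3 and Lemma B.3(i)–(ii). The parametric lower bound follows from (A.2), with $\beta_0$ constant on the first $\lfloor s/2\rfloor$ coordinates.

Let $a_1,\dots,a_m$ be the atoms of $\nu$, let $k=\lceil\mu^{-2}\rceil\le s/2$, and put $\Sigma=X_1+\dots+X_k$.

**Step 1.** Suppose that $E\subset\mathbb R$, $b\in[1/4,1/2]$ and $\eta\in(0,1]$ satisfy
$$\mathbb P(\Sigma\notin E)\le\frac1{4n},\qquad\text{the sets }E+ba_1,\dots,E+ba_m\text{ are pairwise }\eta\text{-separated}. \tag{A.3}$$
Take the function equal to $a_l$ on the closed $\eta/3$-neighborhood of $E+ba_l$, for each $l$, and zero elsewhere. Convolve it with a fixed smooth probability density rescaled to $[-\eta/3,\eta/3]$. The result $\psi_1$ equals $a_l$ on $E+ba_l$, and $\|\psi_1^{(i)}\|_\infty\le C\eta^{-i}$ for $i\le\lceil\alpha\rceil$.

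Set
$$\beta=(1,\dots,1,b,0,\dots,0)/\sqrt{k+b^2},\qquad\psi(u)=\psi_1\big(u\sqrt{k+b^2}\big),$$
with $k$ leading ones. Then $\psi(X^\top\beta)=X_{k+1}$ whenever $\Sigma\in E$, so (2.1) holds with $B=\sqrt k/\eta$.

Since $\alpha\ge1$, we have $\tau\le\kappa/\sqrt k$. Thus $\beta,\beta'\in\mathcal B(\mu)$, and (A.1) gives
$$\mathcal R_n(\mathcal B(\mu))\ge c(\eta\mu)^\alpha. \tag{A.4}$$

**Step 2.** If the atoms lie in $a_1+\Delta\mathbb Z$, take $E=ka_1+\Delta\mathbb Z$ and $b=1/\sqrt8$. As $b$ is irrational, $b(a_l-a_{l'})\notin\Delta\mathbb Z$ for $l\ne l'$. Hence (A.3) holds with $\eta$ depending only on $\nu$. This proves (a).

**Step 3.** For general atoms, let $J=\sqrt{k\log(8mn)}$. Let $E$ be the set of values of $\Sigma$ obtained when the count of every atom is within $J$ of its mean. Hoeffding's inequality gives $\mathbb P(\Sigma\notin E)\le1/(4n)$. Moreover,
$$E-E\subseteq\Big\{\sum_{l=2}^mz_l(a_l-a_1):\ z_l\in\mathbb Z,\ |z_l|\le2J\Big\}.$$
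A fixed bounded interval contains at most $CJ^{m-2}$ of these points, since each choice of $z_3,\dots,z_m$ leaves a bounded number of choices for $z_2$.

Consequently, the set of $b\in[1/4,1/2]$ for which some $b(a_l-a_{l'})$, $l\ne l'$, is within $\eta$ of $E-E$ has measure at most $C\eta J^{m-2}$. For $\eta=cJ^{-(m-2)}$ this is less than $1/4$, so some $b$ satisfies (A.3). Substitution in (A.4) proves (b). □

### A.3 Proof of Lemma 3.1

Fix a small $\eta>0$, and write $Z=X^\top\beta^*$.

**Step 1.** Let $u,v$ be unit vectors with $v\perp\beta^*$. In
$$u^\top Wv=\mathbb E\big[\varphi(Z)\{(u^\top X)(v^\top X)-u^\top v\}\big],$$
replacing $\varphi$ by $\varphi\,\zeta(\cdot/t)$ changes the value by at most $C/t$. After this replacement, the expectation would be zero for Gaussian $X$. Lemma B.2 therefore gives
$$|u^\top Wv|\le C/t+Cte^{2t}\mu_r^{\alpha/(\alpha+6)}.$$
Also $\beta^{*\top}W\beta^*=\rho$. Taking $t$ large and then $\mu_r$ small yields $\|W-\rho\beta^*\beta^{*\top}\|\le\eta$.

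**Step 2.** Each initialization maximizes $|\widehat\theta(v)|$ over a set $\mathcal V$ of unit vectors, where $\widehat\theta(v)$ estimates $v^\top Wv$, and returns $\widehat\rho=\widehat\theta(\beta^{(0)})$. We claim that, with probability at least $0.95$, all these estimates have error at most $\eta$.

For the spectral method, $\mathcal V$ is the whole sphere. By independence of the coordinates, $W$ has at most $s^2$ nonzero entries. Lemma C.1, applied to matrices viewed as vectors, gives
$$\mathbb E\|\mathcal H_{s^2}(\widehat W)-W\|_F\le C\sqrt{sd/n}.$$
Symmetrizing does not increase this error, and Markov's inequality proves the claim.

For the exhaustive method, take an $\eta$-net with $\log|\mathcal V|\le C_\eta d$. The variable $Y[(v^\top X)^2-1]$ has variance at most $C$. By Chebyshev's inequality, its mean over a block of $C\eta^{-2}$ observations is $\eta$-accurate with probability at least $3/4$. By Hoeffding's inequality, the median over blocks fails with probability at most $e^{-c\eta^2n}$. A union bound proves the claim.

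**Step 3.** We now have $|\widehat\theta(v)-\rho(v^\top\beta^*)^2|\le2\eta$ on $\mathcal V$. Some $v\in\mathcal V$ has $(v^\top\beta^*)^2\ge1-\eta^2$. Hence
$$(\beta^{(0)\top}\beta^*)^2\ge1-\eta^2-4\eta/\rho_0.$$
Since $|\rho|\le C$, this also gives $|\widehat\rho-\rho|\le C\eta$. Choosing $\eta$ small completes the proof. □

### A.4 Proof of Theorem 3.3

Take $R$ and $r$ from Proposition 3.1, and let $\mu_0\le\min\{r,\mu_r\}$. Condition on the first half of the sample and on the event of Lemma 3.1. Replacing $\beta^*$ by $-\beta^*$ and reflecting the link if necessary, we may assume $\|\beta^{(0)}-\beta^*\|\le r$.

Put $r_k=\|\beta^{(k)}-\beta^*\|$. If $r_{k-1}\le r$, let $\xi_k=\|(S_k-S)(\beta^{(k-1)})\|_{(s)}$, and otherwise let $\xi_k=0$.

Batch $k$ is independent of $\beta^{(k-1)}$. Lemma C.1 applies to the part $Yw(X^\top\beta)X$ of (2.3). The other part is a random vector whose norm has bounded second moment. Therefore
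$$\mathbb E\xi_k\le C\sqrt{d/n_k}\le C2^{(T-k)/2}\sqrt{d/n}.$$
By Markov's inequality, with probability at least $0.95$,
$$\sum_k\xi_k\le C/\sqrt{C_1},\qquad\sum_k4^{k-T}\xi_k\le C\sqrt{d/n}. \tag{A.5}$$

Normalizing a vector at most doubles its distance from a unit vector. Together with (C.1), this gives $r_k\le6\|b^{(k)}-\beta^*\|_{(s)}$. If $r_{k-1}\le r$, then (3.1) and $|\widehat\rho-\rho|\le\rho_0/100$ imply
$$r_k\le\tfrac14r_{k-1}+C\big[\mathrm{LCD}(\beta^*)^{-\alpha}+1/n+\xi_k\big], \tag{A.6}$$
where we used $6(0.01+0.02)/0.99<1/4$.

Lemma B.3(i) gives $\mathrm{LCD}(\beta^*)\ge t_0/\mu_0$. For small $\mu_0$ and large $C_1$ and $n$, the last term of (A.6) is thus at most $r/2$. By induction, $r_k\le r$ for every $k$.

Iterating (A.6), and using (A.5) and $2^{-T}\le4C_1d/n$, proves the theorem. □

### A.5 Proof of Proposition 3.1

Write $Z=X^\top\beta^*$, $\widetilde w(u)=uw(u)$ and $\widetilde\rho=\mathbb E[Y(\widetilde w-w')(Z)]$. The function $\widetilde w-w'$ equals $u^2-1$ on $[-R,R]$ and is bounded by $C(1+u^2)$, uniformly in $R$. Hence $|\widetilde\rho-\rho|\le C/R$. We fix $R$ so that
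$$|\widetilde\rho-\rho|\le\rho_0/100.$$

Below, $C$ does not depend on $r$, and $o(1)$ tends to zero with $r$, uniformly in all other variables. Let $\mathcal U$ be the ball of radius $r$ around $\beta^*$, and set
$$D=\min\{\mathrm{LCD}(\beta^*),n^{1/\alpha}\},\qquad\Omega=2\sqrt{A\log D}.$$
For $n_0$ large in terms of $r$, Lemma B.3(i) gives $D\ge t_0/r$. Thus $\Omega\to\infty$ as $r\to0$, and we may assume $\Omega\le\min\{D/2,\log n\}$. Since $N$ is 1-Lipschitz and $r\le1/32$, (1.5) and (2.2) give
$$[-\Omega,\Omega]\subseteq\mathcal F,\qquad N(\omega\beta)\ge|\omega|/4\quad(\omega\in\mathcal F,\ \beta\in\mathcal U). \tag{A.7}$$

**Step 1: the correction is small and smooth.** Let $\Phi$ and $\Phi_0$ be the characteristic functions of $X$ and of $N(0,I_p)$. Define $g^0_\beta$ and $q^0_\beta$ like $g_\beta$ and $q_\beta$, but with Gaussian covariates and with $\mathbb R$ in place of $\mathcal F$. Then $g^0_\beta$ is the density of $N(0,\|\beta\|^2)$, and $q^0_\beta(u)/g^0_\beta(u)=u\beta/\|\beta\|^2$.

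For $\beta\in\mathcal U$ we have $\|\beta\|_\infty\le2r$. For $j\le2$, Lemma B.1 and (A.7) yield
$$\big\|1_{\mathcal F}(\omega)\nabla^j\Phi(\omega\beta)-\nabla^j\Phi_0(\omega\beta)\big\|\le
\begin{cases}C(1+|\omega|)^2e^{-\omega^2/32},&\omega\in\mathbb R,\\ Cr(1+|\omega|)^5,&|\omega|\le\Omega.\end{cases}$$
The differences $g_\beta-g^0_\beta$ and $q_\beta-q^0_\beta$ are Fourier integrals of these expressions for $j=0$ and $j=1$. A derivative in $u$ adds a factor $-i\omega$. A derivative in $\beta$ adds a factor $\omega$ and raises $j$ by one.

By dominated convergence, both differences are $o(1)$, together with their first $\lceil\alpha\rceil$ derivatives in $u$ and their first derivative in $\beta$. On $[-2R,2R]$ we have $g^0_\beta\ge c$. By the quotient rule, the same bounds hold there for
$$\Delta_\beta(u)=\bar x_\beta(u)-u\beta/\|\beta\|^2.$$
In particular, $w\bar x_\beta$ and its first $\lceil\alpha\rceil$ derivatives have norm at most $C$.

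**Step 2: the bias at the truth.** Let $f$ be supported in $[-2R,2R]$ with $\|f\|_{C^\alpha}\le C$, and let $\widehat f(\omega)=\int f(u)e^{-i\omega u}du$. Let $P(X)$ be either $1$ or $v^\top X$ with $\|v\|=1$, and put $\Gamma(\omega)=\mathbb E[P(X)e^{i\omega Z}]$. We claim that
$$\mathbb E[f(Z)P(X)]=\frac1{2\pi}\int_{\mathcal F}\widehat f(\omega)\Gamma(\omega)\,d\omega+O(D^{-\alpha}). \tag{A.8}$$

By (B.3), the left side equals
$$\frac1{2\pi}\int\widehat f(\omega)\zeta(2\omega/D)\Gamma(\omega)\,d\omega+O(D^{-\alpha}).$$
The two integrands agree on $[-\Omega,\Omega]$, and $|\widehat f|\le C$.

For $\Omega\le|\omega|\le D$, (1.5) and (B.1) give $|\Gamma(\omega)|\le CD^{2-A/2}$. This range contributes at most $CD^{3-A/2}$.

By (A.7) and (B.1), the range $\mathcal F\setminus[-\Omega,\Omega]$ contributes at most $Ce^{-\Omega^2/64}=CD^{-A/16}$. Since $A=16\alpha+6$, (A.8) follows.

Apply (A.8) first with $f=\varphi w$ and $P=v^\top X$, and then with $f=\varphi w\,v^\top\bar x_{\beta^*}$ and $P=1$. The second choice is permitted by Step 1. By Fubini's theorem, the two main terms are
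$$\int\varphi w\,v^\top q_{\beta^*}\,du\qquad\text{and}\qquad\int\varphi w\,v^\top\bar x_{\beta^*}\,g_{\beta^*}\,du,$$
and these are equal. Subtracting and taking the supremum over $v$ gives
$$\|S(\beta^*)\|\le CD^{-\alpha}. \tag{A.9}$$

**Step 3: linearization.** For unit $\beta\in\mathcal U$, write $z=\beta-\beta^*$ and $S=S^{\mathrm I}-S^{\mathrm{II}}$, where
$$S^{\mathrm I}(\beta)=\mathbb E[Yw(X^\top\beta)X]-\beta\,\mathbb E[Y\widetilde w(X^\top\beta)],\qquad S^{\mathrm{II}}(\beta)=\mathbb E[Y(w\Delta_\beta)(X^\top\beta)].$$
Step 1 gives
$$\|S^{\mathrm{II}}(\beta)-S^{\mathrm{II}}(\beta^*)\|\le o(1)\,\mathbb E\big[|Y|(\|z\|+|X^\top z|)\big]=o(1)\|z\|.$$

The functions $w$ and $\widetilde w$ have bounded first and second derivatives. Taylor's formula, tested against unit vectors, gives
$$S^{\mathrm I}(\beta)-S^{\mathrm I}(\beta^*)=\mathbb E[Yw'(Z)XX^\top]z-\mathbb E[Y\widetilde w(Z)]z-\beta^*\mathbb E[Y\widetilde w'(Z)X^\top z]+O(\|z\|^2).$$
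Since $z^\top\beta^*=-\|z\|^2/2$, we may replace $z$ by its component $z_\perp$ orthogonal to $\beta^*$, at a cost of $O(\|z\|^2)$.

For Gaussian $X$ and bounded $f$, one has $\mathbb E[f(Z)(XX^\top-I_p)]z_\perp=0$ and $\mathbb E[f(Z)X^\top z_\perp]=0$. Lemma B.2, applied to $\varphi w'$ and $\varphi\widetilde w'$, therefore shows that
$$\|S^{\mathrm I}(\beta)-S^{\mathrm I}(\beta^*)+\widetilde\rho z\|\le o(1)\|z\|. \tag{A.10}$$
Combining these bounds with (A.9) and taking $r$ small proves (3.1). □

### A.6 Proof of Proposition 3.2

Let $f=\varphi w$. The new population function is $S^{\mathrm I}-M$, where
$$M(\beta)=\mathbb E[f(U)(X-U\beta)],\qquad U=X^\top\beta.$$
It vanishes at $\beta^*$. At a unit $\beta\in\mathcal U$, the derivative of $M$ in a unit direction $v\perp\beta$ is
$$\mathbb E[f'(U)XX^\top]v-\mathbb E[Uf(U)]v-\beta\,\mathbb E\big[\{f(U)+Uf'(U)\}X^\top v\big].$$
For Gaussian $X$ this is zero, by integration by parts. Lemma B.2 with exponent $\alpha-1$ shows that its norm is $o(1)$.

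Integrating along the short arc from $\beta^*$ to $\beta$ and using (A.10), we obtain (3.1) without its last two terms, provided $r$ is small enough. The proof in §A.4 now applies. The change of sign made there leaves $\varphi$ unchanged, because $\varphi$ is even. □

## B Proofs of Auxiliary Results

### B.1 Comparison with Gaussian Covariates

**Lemma B.1.** *For $v\in\mathbb R^p$ and $j\in\{0,1,2\}$,*
$$\|\nabla^j\Phi(v)\|\le C(1+\|v\|)^2e^{-N(v)^2/2}, \tag{B.1}$$
$$\|\nabla^j(\Phi-\Phi_0)(v)\|\le C(1+\|v\|)^4\|v\|_\infty. \tag{B.2}$$

*Proof.* We have $\Phi(v)=\prod_l\chi(v_l)$, with $|\chi|\le e^{-\delta^2/2}$, $|\chi'(t)|\le|t|$ and $|\chi''|\le1$. Since $\delta\le1$, the product with at most two factors omitted is bounded by $K=e^{1-N(v)^2/2}$.

The gradient entries are therefore bounded by $K|v_l|$, the diagonal Hessian entries by $K$, and the other Hessian entries by $K|v_lv_{l'}|$. Bounding the off-diagonal part in Frobenius norm proves (B.1).

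Let $\chi_0(t)=e^{-t^2/2}$. Matching of the first two moments gives $|\chi^{(j)}(t)-\chi_0^{(j)}(t)|\le C|t|^{3-j}$. By telescoping, corresponding partial products of $\chi$ and $\chi_0$ differ by at most $C\|v\|_\infty\|v\|^2$. The same entrywise bounds thus hold for $\Phi-\Phi_0$ with $K=C\|v\|_\infty(1+\|v\|^2)$. This proves (B.2). □

**Lemma B.2.** *Let $\gamma>0$ and $t\ge1$, and let $f\in C^\gamma(\mathbb R)$ vanish outside $[-t,t]$. For $B\ge1$, define $f_B(u)=(2\pi)^{-1}\int\widehat f(\omega)\zeta(2\omega/B)e^{i\omega u}d\omega$. Then*
$$\|f-f_B\|_\infty\le C_\gamma\|f\|_{C^\gamma}B^{-\gamma}. \tag{B.3}$$
*Moreover, let $P$ be a product of at most two linear forms with unit coefficient vectors, and let $G\sim N(0,I_p)$. For every unit $\beta$,*
$$\big|\mathbb E[f(X^\top\beta)P(X)]-\mathbb E[f(G^\top\beta)P(G)]\big|\le C_\gamma t\,\|f\|_{C^\gamma}\|\beta\|_\infty^{\gamma/(\gamma+6)}.$$

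*Proof.* The function $f_B$ is the convolution of $f$ with $BK(B\,\cdot)$, where $K$ is a fixed Schwartz function. Since $\zeta=1$ near zero, $K$ has integral one and all its moments of positive order vanish. Taylor's formula gives (B.3).

Replace $f$ by $f_B$ in both expectations, and apply (B.2) under the Fourier integral, using $|\widehat f|\le2t\|f\|_\infty$. The difference is at most
$$C_\gamma\|f\|_{C^\gamma}\big(B^{-\gamma}+tB^6\|\beta\|_\infty\big).$$
Take $B=\|\beta\|_\infty^{-1/(\gamma+6)}$. □

### B.2 Bounds on the Least Common Denominator

Since $\delta(t)^2=t^2+O(t^4)$, there is $t_0>0$ such that $\delta(t)^2\ge3t^2/4$ for $|t|\le t_0$.

**Lemma B.3.** *Let $\beta$ be a unit vector.*

*(i) We have $\mathrm{LCD}(\beta)\ge t_0/\|\beta\|_\infty$.*

*(ii) For the design of Theorem 3.2(c), if $\|\beta\|_\infty\le\mu\le\mu_0$, then*
$$\mathrm{LCD}(\beta)\ge c\,\mu^{-(m-1)}[\log(1/\mu)]^{-(m-2)/2}.$$

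*(iii) If $\beta$ is uniform on the unit sphere of $\mathbb R^s$, then $\mathrm{LCD}(\beta)\ge e^{cs}$ with probability at least $1-Ce^{-cs}$.*

*Proof.* Part (i) is immediate from the choice of $t_0$.

For (ii), let $\|\cdot\|_{\mathbb Z}$ denote the distance to the nearest integer. We use Perron's theorem (see Schmidt, 1980, Chapter II): if $1,\theta_1,\dots,\theta_k$ is a basis of a real number field over $\mathbb Q$, then there is $c>0$ such that $\max_i\|q\theta_i\|_{\mathbb Z}\ge c|q|^{-1/k}$ for every integer $q\ne0$. It applies to $\theta,\dots,\theta^{m-2}$.

Let $\sigma$ be the scale factor of the affine map. For $|t|\ge t_0$, put $x=\sigma t/(2\pi)$ and $\Delta=\max_{0\le i\le m-2}\|x\theta^i\|_{\mathbb Z}$. The identity $\delta(t)^2=\mathbb E[1-\cos t(X_1-X_1')]$, with $X_1'$ an independent copy of $X_1$, gives $\delta(t)\ge c\Delta$.

Let $q$ be the integer nearest to $x$. If $q=0$, then $\Delta\ge|x|\ge c$. Otherwise $|q|\le2|x|$ and $\|q\theta^i\|_{\mathbb Z}\le3\Delta$ for all $i\le m-2$. In both cases, $\delta(t)\ge c|t|^{-1/(m-2)}$.

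It follows that $\delta(t)^2\ge ct^2V^{-2(m-1)/(m-2)}$ whenever $|t|\le V$ and $V\ge t_0$. For $|\omega|\ge t_0/\mu$, take $V=|\omega|\mu$ and sum over coordinates to obtain
$$N(\omega\beta)^2\ge c\big(|\omega|\mu^{m-1}\big)^{-2/(m-2)}.$$
Let $D$ be the bound stated in (ii), with a small enough constant. For $|\omega|\le D$, the right side is at least $A(m-1)\log(1/\mu)\ge A\log D$. Frequencies below $t_0/\mu$ are covered as in (i).

For (iii), write $\beta=G/\|G\|$ with $G\sim N(0,I_s)$. With probability at least $1-Ce^{-cs}$,
$$1\le\|G\|^2\le2s,\qquad\sum_jG_j^2\,1\{|G_j|\le3\}\ge0.8s.$$
Then $N(tG)^2\ge t^2\|G\|^2/4$ for $|t|\le t_0/3$. For larger $|t|$,
$$\mathbb E\,\delta(tG_j)^2=\mathbb E\big[1-e^{-t^2(X_1-X_1')^2/2}\big]\ge c.$$
Apply Hoeffding's inequality on a grid of small constant mesh in $[t_0/3,e^{c's}]$, with $c'$ small. Since $t\mapsto N(tG)$ is $\|G\|$-Lipschitz, we obtain $N(tG)^2\ge cs$ on the whole interval, with probability at least $1-Ce^{-cs}$. This gives (1.5) for $D=e^{c''s}$ with $c''$ small. □

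**Lemma B.4.** *There is an absolute constant $c_1>0$ such that, for all integers $H\ge2$ and $k\ge c_1^{-1}\log H$, some $a\in\{H+1,\dots,2H\}^k$ satisfies*
$$\sum_{j=1}^k\sin^2(ta_j)\ge c_1k\qquad\text{for all }t\in[1/(4H),1].$$

*Proof.* Draw the $a_j$ independently and uniformly. Fix $t$ and let $b=\min\{\lfloor H/2\rfloor,\lfloor1/t\rfloor\}$, so that $1/16\le tb\le1$.

At least $H/2$ pairs $(x,x+b)$ lie in $\{H+1,\dots,2H\}$, and each integer belongs to at most two of them. Each pair satisfies $|\sin tx|+|\sin t(x+b)|\ge\sin tb$. Hence $\mathbb E|\sin ta_j|\ge\sigma$, where $\sigma=\sin(1/16)/4$.

By Hoeffding's inequality, $k^{-1}\sum_j|\sin ta_j|\ge\sigma/2$ except with probability $e^{-k\sigma^2/2}$. This average is $2H$-Lipschitz in $t$. For small $c_1$, a union bound over $CH$ grid points shows that, with positive probability, it is at least $\sigma/4$ on the whole interval. The Cauchy–Schwarz inequality completes the proof. □

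## C Proof of Concentration Results

**Lemma C.1.** *If $a$ is $k$-sparse, then for every vector $b$,*
$$\|\mathcal H_k(b)-a\|\le3\|b-a\|_{(k)}. \tag{C.1}$$
*If $(y_i,V_i)\in\mathbb R\times\mathbb R^P$ are i.i.d. with $\|V_i\|_\infty\le K$ and $\mathbb Ey_i^2\le\sigma^2$, then for $k\le P$,*
$$\mathbb E\Big\|\frac1n\sum_{i=1}^ny_iV_i-\mathbb E[y_1V_1]\Big\|_{(k)}\le CK\sigma\sqrt{\frac{k\log(eP/k)}n}.$$

*Proof.* Let $J$ be the union of the supports of $a$ and $\mathcal H_k(b)$. Then $\mathcal H_k(b)$ is a best $k$-sparse approximation of the restriction $b_J$. Hence $\|\mathcal H_k(b)-a\|\le2\|b_J-a\|\le2\sqrt2\,\|b-a\|_{(k)}$.

By symmetrization, the expectation in the second claim is at most $2n^{-1}\mathbb E\|M\|_{(k)}$. Here $M=\sum_i\eta_iy_iV_i$ with independent random signs $\eta_i$. Condition on the data and put $v=K^2\sum_iy_i^2$. Each $M_j$ is sub-Gaussian with variance proxy $v$, so $\mathbb E\exp[M_j^2/(4v)]\le2$. By convexity,
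$$\exp\Big(\frac{\|M\|_{(k)}^2}{4kv}\Big)\le\frac1k\sum_{j=1}^P\exp\Big(\frac{M_j^2}{4v}\Big).$$
Jensen's inequality gives $\mathbb E\|M\|_{(k)}^2\le4kv\log(2P/k)$. Averaging over the data finishes the proof. □
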